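# Boundary-First Rollouts: Removing the Cut-Effect Bias from Two-Stage Designs under Network Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage rollout designs estimate the total treatment effect from population totals while treating only a fraction $p$ of $n$ individuals. They reduce variance by confining treatment to sampled clusters, but incur a bias from interactions that cross clusters, even when the network is fully known. We ask whether this bias is necessary, and show that the order of treatment can remove it. Our design treats part of the boundary of the sampled clusters in one round and the clusters themselves in a second. A linear combination of the observed totals is then exactly unbiased, on every network and for interactions of every order. With singleton clusters and bounded individual influence, its variance is $O((1+D)/(np))$, where $D$ is the average degree of the graph of possible interactions. We also determine the minimax risk, in the worst case over graphs, for every number of rounds. Under $\beta$-order interactions, one round can be inconsistent, two rounds are as good as $\beta-1$, and further rounds help only when $D$ exceeds order $p^{-(2\beta-2)}$.

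## 1 Introduction

When one person's treatment can change another person's outcome, comparing treated and untreated individuals no longer reveals what a full launch would do. The quantity of interest is then the *total treatment effect* (TTE), the change in the average outcome when the whole population moves from control to treatment. A *staggered rollout* estimates it by treating a growing set of individuals, up to a budget, and recording the population total after each round.

Cortez-Rodriguez, Eichhorn, and Yu (2025) proposed a two-stage rollout that samples clusters and then rolls out treatment inside them. Their estimator reads only the totals. Its bias is governed by the *cut effect*, the part of the TTE due to sets of individuals that span several clusters. Its variance grows when clusters differ from one another. They conclude that cutting few edges and balancing covariates are competing goals.

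In that design, network knowledge decides who is treated but not when. We ask whether the cut effect must still be paid as bias if the network also decides the order of treatment. It need not be: a cut edge can be paid for with treatment budget instead.

**Related Work.** Yu et al. (2022) showed that a baseline total and one further total suffice for unbiased estimation when effects are additive. Cortez et al. (2022) handled $\beta$-order interactions with $\beta$ rounds and polynomial extrapolation. The variance bound for their estimator, as refined by Cortez-Rodriguez et al. (2025), scales as $1/(np^{2\beta-1})$. Neither method uses the network. Viviano et al. (2023) and Thiyageswaran et al. (2026) use the network to optimize a trade-off between cut-edge bias and variance.

Unbiased estimation on a known network is possible when individual outcomes are observed and can be weighted by exposure (Ugander et al., 2013; Eichhorn et al., 2024). The closest such method is the Conflict Graph Design of Kandiros et al. (2024), which samples individuals at a rate inverse to a degree parameter and resolves conflicts by an ordering. Our selection stage shares these features, and it also resembles independent-set and ego-cluster designs (Karwa and Airoldi, 2018; Saint-Jacques et al., 2019). Kandiros et al. (2026) and Karwa and Airoldi (2026) develop minimax theory for individual outcomes. Those rates are not comparable with ours, since both the data and the normalization differ. In particular, an experimenter who sees only totals cannot discard individuals who received the wrong exposure.

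Our analysis splits a total into ordered marginal contributions, an idea that goes back to Shapley (1953). Our lower bounds use the van Trees argument (Gill and Levit, 1995).

**Contributions.** We introduce the *boundary-first rollout* and prove the following.

- Two rounds give an exactly unbiased estimator from totals alone. The interaction order need not be known or bounded.
- With singleton clusters, the variance depends on the graph only through its average degree, and on the budget only through $1/p$.
- Any clustering can be combined with any stratification of its clusters. Cut edges then affect only the budget and the variance.
- We give matching upper and lower bounds on the minimax risk for each number of rounds. Once two rounds are allowed, the optimal rate is attained either by our design or by extrapolation that ignores the graph.

## 2 Preliminaries

Individual $i\in[n]$ has potential outcome $Y_i(\mathbf z)=\sum_{S\subseteq\mathcal N_i}c_{i,S}\prod_{j\in S}z_j$, where $\mathbf z\in\{0,1\}^n$ is the treatment vector and $\mathcal N_i$ is the in-neighborhood of $i$. As in Cortez-Rodriguez et al. (2025), outcomes are observed without noise and the functions $Y_i$ do not change over time.

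The experimenter measures the baseline total, which we do not count as a round. Treating a set $Z$ then reveals
$$f(Z):=\sum_{i}\big(Y_i(\mathbf 1_Z)-Y_i(\mathbf 0)\big)=\sum_{\varnothing\ne S\subseteq Z}c_S,\qquad c_S:=\sum_i c_{i,S}.$$
The estimand is $\mathrm{TTE}=f([n])/n$. The model has *order* $\beta$ if $c_S=0$ whenever $|S|>\beta$. We write $\beta=\infty$ when the order is unrestricted.

**Assumption 1 (Known Interaction Graph):** The experimenter knows an undirected graph $H$ on $[n]$ such that $c_S=0$ unless $S$ is a clique of $H$.

If the interference network is known, this holds when $H$ joins every two members of a common $\mathcal N_i$. Much less knowledge can suffice. Singletons are always cliques, so additive spillovers may travel along an arbitrary unknown network. We write $D$ for the average degree of $H$.

**Assumption 2 (Bounded Influence):** $|f(Z\cup\{j\})-f(Z)|\le L$ for all $Z$ and $j$.

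One may take $L$ to be the maximum influence $L_{\max}$ of Cortez et al. (2022).

Let $\Pi$ be a clustering into $n_c$ clusters of size $m=n/n_c$. The average effect of cluster $\pi$ is $\bar L_\pi=f(\pi)/m$, and the cut effect is $C(\delta(\Pi))=\mathrm{TTE}-\frac1{n_c}\sum_\pi\bar L_\pi$.

The two-stage design of Cortez-Rodriguez et al. (2025) selects a set $\mathcal U$ of size $np/q$ and treats a fraction $q$ of it. They show that their estimator satisfies
$$\mathbb E\big[\widehat{\mathrm{TTE}}_{\text{2-stage}}\mid\mathcal U\big]=f(\mathcal U)/|\mathcal U|.\tag{1}$$
If effects are nonnegative and $\mathcal U$ is a uniform sample of clusters, its bias therefore has magnitude between $(1-p/q)\,C(\delta(\Pi))$ and $C(\delta(\Pi))$.

## 3 Boundary-First Rollout Designs

Consider two individuals with total effect $c_1z_1+c_2z_2+c_{12}z_1z_2$. With probability $\rho$, select individual 1, treat individual 2 first, and then treat individual 1. Otherwise, select and treat individual 2 with probability $\rho$. Give the increment of a selected individual weight $1/\rho$, and any other increment weight $1$. The weighted sum has expectation
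$$\rho\Big(c_2+\frac{c_1+c_{12}}\rho\Big)+(1-\rho)\rho\cdot\frac{c_2}{\rho}=c_1+c_2+c_{12}.$$
Individual 2 sometimes loses the chance to be selected, and the first-round increment makes up exactly for this loss. The following design achieves the same cancellation on any graph, however the boundaries overlap.

**Definition 1 (Boundary-First Rollout Design).** Fix $\rho\in(0,1]$ and an ordered partition of $[n]$ into *layers* $V_1,\dots,V_K$. Write $V_{>k}=\bigcup_{l>k}V_l$.

**Stage 1:** Set $A_0=\varnothing$. For $k=1,\dots,K$, let $F_k=V_k\setminus A_{k-1}$, draw $U_k\subseteq F_k$, and define $A_k$, subject to:

- *Whole Components:* $U_k$ is a union of connected components of the induced graph $H[F_k]$.
- *Equal Chances:* $\Pr(j\in U_k\mid U_1,\dots,U_{k-1})=\rho$ for every $j\in F_k$.
- *Forward Boundary:* $A_k=A_{k-1}\cup\{j\in V_{>k}: j\text{ has a neighbor in }U_k\}$.

**Stage 2:** Treat the boundary $A=A_K$ in round one. Add the selected set $U=\bigcup_kU_k$ in round two.

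Stage 1 uses no outcomes, and treatment is never withdrawn. The estimator is
$$\widehat{\mathrm{TTE}}:=\frac1n\Big[f(A)+\frac{f(A\cup U)-f(A)}{\rho}\Big].\tag{2}$$

Let $\kappa n$ be the number of edges of $H$ joining different layers. Each individual lies in $U$ with probability at most $\rho$, and each member of $A$ has a selected neighbor in an earlier layer. Hence $\mathbb E|A\cup U|\le\rho(1+\kappa)n$, and the choice
$$\rho=\frac{p}{1+\kappa}\tag{3}$$
meets the budget $pn$ in expectation. Theorem 3 enforces the budget with probability one. We use two variants of the design.

**Example 1 (Unit Design).** Take the layers to be singletons, in any order. Scan the individuals and select each one with probability $\rho$, unless an earlier neighbor was selected. Here $\kappa=D/2$.

**Example 2 (Stratified Cluster Design).** Group the clusters of $\Pi$ into $K$ layers so that no edge joins two clusters of the same layer, for instance by greedy coloring. Assign each cluster to one of $s$ covariate strata. A *cell* consists of the clusters that share a layer and a stratum.

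Independently in each cell, of $N$ clusters say, draw $M\in\{\lfloor\rho N\rfloor,\lceil\rho N\rceil\}$ with mean $\rho N$ and choose $M$ clusters uniformly. Let $U_k$ consist of the members of $F_k$ in chosen clusters. Here $\kappa n$ is the number of edges of $H$ cut by $\Pi$.

**Remark.** Suppose that no edge is cut, $K=s=1$, and $pn_c$ is an integer. Then $A=\varnothing$, and Example 2 with (2) is the two-stage method at $q=1$.

## 4 Theoretical Results

We begin with the bias. All proofs appear in Appendix A.

**Theorem 1.** *Under any boundary-first rollout design and any potential outcomes,*
$$\big|\mathbb E[\widehat{\mathrm{TTE}}]-\mathrm{TTE}\big|\le\frac1n\sum_{S\text{ not a clique of }H}|c_S|.$$
*In particular, estimator (2) is unbiased under Assumption 1.*

The bound also covers incomplete network knowledge. In Example 2, adding all within-cluster pairs to $H$ leaves the design unchanged. Thus a set contributes bias only if it contains a cross-cluster pair that $H$ has missed.

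To describe the variance, let $P_k=A_{k-1}\cup V_{>k}$, and for $G\subseteq F_k$ define
$$W_k(G):=f(P_k\cup G)-f(P_k).$$
This function is determined before $U_k$ is drawn. Under Assumption 2, $|W_k(G)|\le L|G|$.

**Theorem 2.** *Under Assumption 1,*
$$n\big(\widehat{\mathrm{TTE}}-\mathrm{TTE}\big)=\sum_{k=1}^K\Big(\frac{W_k(U_k)}\rho-W_k(F_k)\Big),$$
*and the summands are martingale differences. Consequently,*
$$\operatorname{Var}\big(\widehat{\mathrm{TTE}}\big)=\frac1{\rho^2n^2}\sum_{k=1}^K\mathbb E\Big[\operatorname{Var}\big(W_k(U_k)\mid U_1,\dots,U_{k-1}\big)\Big].$$

No covariance between layers appears, even when their boundaries overlap heavily. We now specialize this identity to the two examples, with $\rho$ as in (3).

**Corollary 1.** *Under Assumptions 1 and 2, the unit design satisfies*
$$\operatorname{Var}\big(\widehat{\mathrm{TTE}}\big)\le\frac{(1-\rho)L^2}{\rho n}\le\frac{(1+D/2)L^2}{np}.$$
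*Moreover, for every $t>0$,*
$$\Pr\big(|\widehat{\mathrm{TTE}}-\mathrm{TTE}|\ge t\big)\le2\exp\Big(-\frac{\rho nt^2}{2L^2+2Lt/3}\Big).$$

The first bound is the worst-case variance of Bernoulli$(\rho)$ sampling with purely additive effects. Interactions of any order enter it only through the budget spent on boundaries.

For the cluster design, let $\mu_\pi$ be the mean of $\bar L_{\pi'}$ over the stratum of $\pi$. Let $\partial\pi$ be the set of members of $\pi$ that have a neighbor outside $\pi$. Define
$$\sigma^2=\frac1{n_c}\sum_\pi(\bar L_\pi-\mu_\pi)^2,\qquad\eta^2=\frac1{n_c}\sum_\pi\Big(\frac{|\partial\pi|}m\Big)^2.$$

**Corollary 2.** *Under Assumptions 1 and 2, the stratified cluster design satisfies*
$$\mathbb E\big(\widehat{\mathrm{TTE}}-\mathrm{TTE}\big)^2\le\frac{(\sigma+2L\eta)^2}{\rho n_c}+\frac{sKL^2}{4(\rho n_c)^2}.$$

The second term comes from rounding the sample sizes. In the first, $\sigma^2$ is at most the across-cluster variance $\widehat{\operatorname{Var}}(\bar L_\pi)$ that appears in the two-stage bound. The contribution of the boundary is divided by $\rho n_c$, the expected number of sampled clusters. By contrast, the squared bias of the two-stage estimator does not shrink as more clusters are sampled.

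### 4.1 Optimality and the Number of Rounds

A *$T$-round experiment* draws sets $Z_1\subseteq\dots\subseteq Z_T$ in advance, with $|Z_T|\le pn$ always. It reports any function of these sets and of $f(Z_1),\dots,f(Z_T)$. An *adaptive* experiment may instead choose each $Z_t$ after seeing the earlier totals. Define
$$R_T^\beta:=\max_H\ \inf_{T\text{-round experiments}}\ \sup_f\ \mathbb E\big(\widehat{\mathrm{TTE}}-\mathrm{TTE}\big)^2.$$
Here $H$ ranges over graphs of average degree at most $D$, and $f$ ranges over models of order $\beta$ satisfying Assumptions 1 and 2.

**Theorem 3.** *Let $n\ge6$, $1/n\le p\le1/2$, $D\ge0$, and $\beta\ge2$. Put $\psi=\min\{1,(1+D)/(np)\}$. Then:*

- **(a)** *$R_1^\beta\asymp L^2$ if $D\ge4$.*
- **(b)** *$R_T^\beta\asymp L^2\psi$ if $2\le T<\beta<\infty$.*
- **(c)** *$R_T^\beta\asymp L^2\min\{\psi,\ 1/(np^{2\beta-1})\}$ if $T\ge\beta$.*
- **(d)** *$R_T^\infty\asymp L^2\psi$ for every $T\ge2$.*

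*The constants are absolute in (a) and (d), and depend only on $\beta$ in (b) and (c). The lower bounds in (c) and (d) also hold for adaptive experiments. Whenever $\psi<1$, a truncated unit design has risk at most $78L^2\psi$.*

The second rate in (c) is attained by the extrapolation estimator of Cortez et al. (2022). Thus, in the worst case over graphs, no combination of clustering and extrapolation improves on the better of the two methods by more than a factor depending on $\beta$. Particular graphs may admit smaller risk, and we do not claim (b) for adaptive experiments.

Part (a) follows from a statement about every regular graph. If $H$ is $\Delta$-regular with $\Delta\ge1$, define its small-set expansion
$$\phi(r)=\min_{0<|Z|\le rn}\frac{\#\{\text{edges leaving }Z\}}{\Delta|Z|}.$$

**Proposition 1.** *On a regular graph $H$, consider models of order 2 satisfying Assumptions 1 and 2. Every one-round experiment has worst-case mean squared error at least $L^2\phi(p)^2/200$. There is also a model for which the two-stage estimator has absolute bias at least $L\phi(p/q)/2$, however its set $\mathcal U$ is selected.*

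## 5 Worked Examples

The comparisons in this section are analytic. We report no simulations.

**Lattice.** On the $\sqrt n\times\sqrt n$ lattice with self-loops, $H$ joins sites at lattice distance at most two, so $D\le12$. The unit design is unbiased with variance at most $7L^2/(np)$, whatever the order.

Compare the two-stage design with $\ell\times\ell$ squares, where $\ell\le\sqrt n/2$ and $q\ge2p$. A pair effect of $L/4$ on each lattice edge gives a cut effect of at least $L/(4\ell)$, and hence a bias of at least $L/(8\ell)$. Additive effects $\pm L$, alternating between squares, give variance at least $L^2\ell^2/(2n)$ by (1). Taking a geometric mean shows that the worst-case mean squared error is at least $L^2/(12\sqrt n)$ for every such $\ell$ and $q$.

**Expanders.** Suppose $H$ is 4-regular and $\phi(1/2)$ is bounded below. By Proposition 1, every two-stage design with $q\ge2p$ has worst-case bias of order $L$, whichever clustering it uses. The unit design is unbiased with variance at most $3L^2/(np)$.

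**Several Clusterings.** Suppose the network is unknown, but covariates suggest $r$ candidate clusterings with clusters of size at most $m$. Let $H$ join individuals who share a cluster in any of them, so that $D\le r(m-1)$. By Theorem 1, only sets cut by all $r$ clusterings can contribute bias. The experimenter need not choose among the candidates.

## A Proofs

### Theorem 1

*Proof.* We have $n\widehat{\mathrm{TTE}}=\sum_{S\ne\varnothing}c_SX_S$, where
$$X_S=\mathbb I(S\subseteq A)+\rho^{-1}\,\mathbb I(S\subseteq A\cup U,\ S\not\subseteq A).$$
Step $k$ adds to the boundary only in later layers, so $A\cap V_k=A_{k-1}\cap V_k$. Hence $A,F_1,\dots,F_K$ partition $[n]$, and $P_k\cup F_k$ is the complement of $F_1\cup\dots\cup F_{k-1}$.

If $S\not\subseteq A$, say that $S$ *starts at* the least $k$ with $S\cap F_k\ne\varnothing$, and let $j_S$ be the smallest element of $S\cap F_k$. Thus $S$ starts at $k$ exactly when $S\subseteq P_k\cup F_k$ and $S\cap F_k\ne\varnothing$. This event, and $j_S$ on this event, are determined by $U_1,\dots,U_{k-1}$. Define
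$$X_S^*=1+\sum_k\mathbb I(S\text{ starts at }k)\Big(\frac{\mathbb I(j_S\in U_k)}\rho-1\Big).\tag{4}$$
By Equal Chances, $\mathbb EX_S^*=1$.

If $S\subseteq A$, then $X_S=X_S^*=1$. Otherwise $X_S^*=\mathbb I(j_S\in U)/\rho$, and $S\subseteq A\cup U$ requires $j_S\in U$. Therefore $0\le X_S\le X_S^*$, which gives $\mathbb EX_S\in[0,1]$ for every $S$.

Now let $S$ be a clique that starts at $k$, and suppose $j_S\in U_k$. The members of $S$ fall into three groups.

- Those in $F_k$ lie in the component of $j_S$, so they belong to $U_k$.
- Those in later layers are neighbors of $j_S$, so they belong to $A_k$.
- All others belong to $A_{k-1}$.

Hence $S\subseteq A\cup U$. This shows that $X_S=X_S^*$ for every clique, so $\mathbb EX_S=1$ for cliques. The bias equals $\frac1n\sum_Sc_S(\mathbb EX_S-1)$, and the bound follows. ∎

### Theorem 2 and Its Corollaries

*Proof of Theorem 2.* For $j\in F_k$, let $w_{k,j}$ be the sum of $c_S$ over sets $S$ that start at $k$ and have $j_S=j$. These numbers are determined by $U_1,\dots,U_{k-1}$.

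Let $G$ be a union of components of $H[F_k]$. By definition, $W_k(G)$ sums $c_S$ over the sets $S\subseteq P_k\cup G$ that meet $G$. A clique meets at most one component of $H[F_k]$, so a clique is counted exactly when it starts at $k$ and $j_S\in G$. Under Assumption 1, this gives
$$W_k(G)=\sum_{j\in G}w_{k,j}.\tag{5}$$
Multiply (4) by $c_S$ and sum over cliques. Applying (5) to $U_k$ and $F_k$ yields the stated identity. By (5) and Equal Chances, $W_k(U_k)$ has conditional mean $\rho W_k(F_k)$. The summands are therefore martingale differences, and their orthogonality gives the variance formula. ∎

*Proof of Corollary 1.* Each $F_k$ has at most one element. The $k$th martingale difference is therefore at most $L/\rho$ in absolute value and has conditional variance at most $(1-\rho)L^2/\rho$. Summing over $k$ gives the variance bound.

Freedman's (1975) inequality states that a mean-zero martingale with increments bounded by $b$ and total conditional variance at most $v$ has absolute value at least $x$ with probability at most $2\exp(-x^2/(2v+2bx/3))$. Take $b=L/\rho$, $v=nL^2/\rho$, and $x=nt$. ∎

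*Proof of Corollary 2.* For a cluster $\pi$ in layer $k$, put
$$W_\pi=W_k(\pi\cap F_k)=f(P_k\cup\pi)-f(P_k).$$
We have $P_k\cap\pi\subseteq\partial\pi$, and any clique that meets $\pi\setminus\partial\pi$ lies inside $\pi$. Therefore
$$f(P_k\cup\pi)-f(P_k\cup\partial\pi)=f(\pi)-f(\partial\pi).$$
By Assumption 2, $|W_\pi-m\bar L_\pi|\le2L|\partial\pi|$. The triangle inequality then gives, for every realization,
$$\sum_\pi(W_\pi-m\mu_\pi)^2\le m^2n_c(\sigma+2L\eta)^2.\tag{6}$$

Condition on the earlier layers, and consider a cell of $N$ clusters in which $W_\pi$ has mean $\bar W$. Given $M$, the sum of $W_\pi$ over the chosen clusters has mean $M\bar W$. Its variance is zero if $N=1$, and otherwise equals
$$\frac{M(N-M)}{N(N-1)}\sum_{\pi\in\text{cell}}(W_\pi-\bar W)^2\le\frac MN\sum_{\pi\in\text{cell}}(W_\pi-m\mu_\pi)^2,$$
where we used that $\mu_\pi$ is constant on the cell. Since $\operatorname{Var}(M)\le1/4$ and $|\bar W|\le mL$, the variance of the sum is at most
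$$\rho\sum_{\pi\in\text{cell}}(W_\pi-m\mu_\pi)^2+\frac{m^2L^2}4.$$
By (5), $W_k(U_k)$ is the sum of these conditionally independent cell sums. There are at most $sK$ cells in all, so Theorem 2 and (6) complete the proof. ∎

### Theorem 3: Upper Bounds

Reporting zero has risk at most $L^2$. For the other bounds, we use the Chernoff inequality $\Pr(X\ge2\mu)\le e^{-\mu/(3\tau)}$. It holds when $X$ is a sum of independent variables in $[0,\tau]$ and $\mathbb EX\le\mu$.

*Two rounds.* Suppose $\psi<1$. Put $\varepsilon=(1+D/2)/(np)\le\psi$ and $\tau=np\sqrt\varepsilon$. Let $J=\{j:1+\deg_H(j)\le\tau\}$. At most $n(1+D)/\tau\le2n\sqrt\varepsilon$ individuals lie outside $J$.

Run the unit design on $H[J]$ with $\rho=p/(2+D)$, keeping the divisor $n$ in (2). The estimator has mean $f(J)/n$, so its squared bias is at most $4\varepsilon L^2$. As in Corollary 1, its variance is at most $L^2/(\rho n)=2\varepsilon L^2$.

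Implement Stage 1 with independent Bernoulli$(\rho)$ coins $\xi_j$, and let $d_j^+$ count the later neighbors of $j$. Then
$$|A\cup U|\le\sum_{j\in J}\xi_j(1+d_j^+).$$
The terms lie in $[0,\tau]$ and the sum has mean at most $pn/2$. The budget is thus exceeded with probability at most $e^{-1/(6\sqrt\varepsilon)}\le72\varepsilon$. This event is known before anyone is treated. When it occurs, treat nobody and report zero. The total risk is at most $78\varepsilon L^2$.

*$\beta$ rounds.* We use the Bernoulli rollout of Cortez et al. (2022). Let $x_t=tp/(2\beta)$ and $Z_t=\{j:\omega_j\le x_t\}$, where the $\omega_j$ are independent and uniform on $[0,1]$. Then $\mathbb Ef(Z_t)=\sum_Sc_Sx_t^{|S|}$. Lagrange interpolation at $x_0,\dots,x_\beta$ gives weights $|h_t|\le(2\beta/p)^\beta$ for which $\frac1n\sum_{t=1}^\beta h_tf(Z_t)$ is unbiased.

The Efron–Stein inequality gives $\operatorname{Var}f(Z_t)\le nx_tL^2\le npL^2$. The estimator therefore has variance at most $\beta^2(2\beta)^{2\beta}L^2/(np^{2\beta-1})$. Cancelling the experiment when $|Z_\beta|>pn$ adds at most $L^2e^{-np/6}\le6L^2/(np)$ to the risk.

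Repeating a set pads an experiment with extra rounds, so all the upper bounds follow. ∎

### A Lemma for the Lower Bounds

Let $g(a)=30(\frac14-a^2)^2$ on $[-\frac12,\frac12]$, and $g=0$ elsewhere. This is a continuously differentiable density. Its score $\lambda=g'/g$ has mean $0$ and variance $40$.

**Lemma 1.** *Let $\theta,a_1,\dots,a_N$ be independent with density $g$. Let $y_t=a_t+\theta x_t$, where $x_t$ is a function of $y_1,\dots,y_{t-1}$ and $\sum_tx_t^2\le Q$. If $\Gamma(y)$ is bounded and at least $\gamma\ge0$, then for every function $h$,*
$$\mathbb E\big(\theta\,\Gamma(y)-h(y)\big)^2\ge\frac{\gamma^2}{40(1+Q)}.$$

*Proof.* Assume the left side is finite. The joint density $G(\theta,y)=g(\theta)\prod_tg(y_t-\theta x_t)$ is continuously differentiable and compactly supported in $\theta$. We have $\partial_\theta G=G\Psi$, where $\Psi=\lambda(\theta)-\sum_tx_t\lambda(a_t)$.

Each $x_t$ depends only on $\theta,a_1,\dots,a_{t-1}$. The terms of $\Psi$ are therefore orthogonal, and $\mathbb E\Psi^2\le40(1+Q)$. Integration by parts in $\theta$ gives $\mathbb E[(\theta\Gamma-h)\Psi]=-\mathbb E\Gamma$. The Cauchy–Schwarz inequality finishes the proof. ∎

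In each application, we scale to $L=1$ and build $f$ from independent variables with density $g$. Any such $f$ is realized by the outcomes $Y_i(\mathbf z)=\sum_{S\ni i}\frac{c_S}{|S|}\prod_{j\in S}z_j$. The worst-case risk is at least the average risk under this prior. We condition on the experimenter's own randomness and verify two facts:

1. The observed data are a function of $y$.
2. $\mathrm{TTE}-\theta\,\Gamma(y)$ is a function of $y$.

Lemma 1 then bounds the average risk of every estimator.

For adaptive experiments, we list the variables $a$ in a data-dependent order. Each new index is determined by $\theta$ and the variables already listed. The reordered variables are thus still independent with density $g$, and independent of $\theta$.

### Proposition 1 and Theorem 3(a)

*Proof.* Let $\nu(Z)$ count the edges inside $Z$, and set $f(Z)=a|Z|+\theta\nu(Z)/\Delta$. This model has order 2 and influence at most $1$.

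Put $x=\nu(Z_1)/(\Delta|Z_1|)$, or $x=0$ if $Z_1$ is empty. Counting the edges at $Z_1$ shows that $0\le x\le(1-\phi(p))/2$. With $y=a+\theta x$, the observation is $|Z_1|y$ and $\mathrm{TTE}=y+\theta(\frac12-x)$. Lemma 1 with $\gamma=\phi(p)/2$ and $Q=1/4$ proves the first claim.

For the second claim, take $f=\nu/\Delta$. Then $\mathrm{TTE}=1/2$, while (1) shows that the two-stage estimator has mean at most $(1-\phi(p/q))/2$.

Finally, for every $n\ge6$ there is a 4-regular graph with $\phi(1/2)$ at least an absolute positive constant. Bollobás (1988) proves this for large $n$, and any connected 4-regular graph serves for the finitely many remaining $n$. This gives Theorem 3(a). ∎

### Theorem 3(b) and (d): Lower Bounds

Let $m=\lfloor\min\{1+D,n/6\}\rfloor$. Let $H$ consist of $\lfloor n/m\rfloor\ge5n/(6m)$ disjoint cliques $B_b$ of size $m$, with the remaining vertices isolated. Its degrees are at most $D$, and
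$$1+pn/m\le7/\psi.\tag{7}$$
Call a block *heavy* once more than $3m/4$ of its members are treated. At most $4pn/(3m)\le2n/(3m)$ blocks become heavy, so at least $n/(6m)$ never do.

*Proof of (d).* Set
$$f(Z)=\sum_b(a_b+\theta)\big(|Z\cap B_b|-3m/4\big)_+.$$
Both assumptions hold. List the blocks in the order in which they become heavy, breaking ties by index, and list the others last. Put $x_t=1$ for blocks that become heavy and $x_t=0$ for the others.

Each observed total depends only on the treated set and on the values $y_t$ of blocks that are heavy by then. Thus the next block in the list, and its $x_t$, are determined by the earlier $y$'s, even for an adaptive experiment. Moreover,
$$\mathrm{TTE}=\frac m{4n}\Big(\sum_ty_t+\theta\cdot\#\{\text{blocks never heavy}\}\Big).$$
Apply Lemma 1 with $\gamma=1/24$ and $Q=4pn/(3m)$, and use (7). ∎

When $m=1$, this model is additive. Hence, for every $\beta$ and $D$, the minimax risk over adaptive experiments is at least
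$$c/(np)\tag{8}$$
for an absolute constant $c>0$.

*Proof of (b).* On the same graph, set
$$f(Z)=\frac m{\beta^2}\sum_b\Phi_b\Big(\frac{|Z\cap B_b|}m\Big),\qquad\Phi_b(u)=\theta u^\beta+\sum_{k=1}^\beta a_{b,k}u^k.$$
This model has order $\beta$. Its influence is at most $1$, since $|\Phi_b'|\le\beta/2+\beta(\beta+1)/4\le\beta^2$ on $[0,1]$.

Fix the schedule. Write $u_{b,t}=|Z_t\cap B_b|/m$ and $u_b=u_{b,T}$. Put $v_b=0$ if block $b$ becomes heavy, and otherwise put
$$v_b(u)=u^{\beta-T}\prod_{t=1}^T(u-u_{b,t}).$$
Because $T<\beta$, there is no constant term in
$$u^\beta-v_b(u)=\sum_{k=1}^\beta x_{b,k}u^k.$$
With $y_{b,k}=a_{b,k}+\theta x_{b,k}$, we obtain $\Phi_b(u)=\theta v_b(u)+\sum_ky_{b,k}u^k$. Each $v_b$ vanishes at every $u_{b,t}$, so the data depend only on $y$.

For a block that never becomes heavy, $\sum_k|x_{b,k}|\le(1+u_b)^T-1\le2^\beta u_b$. For a heavy block, this sum is $1\le2^\beta u_b$. Therefore
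$$\sum_{b,k}x_{b,k}^2\le4^\beta\sum_bu_b\le4^\beta pn/m.$$
The coefficient of $\theta$ in the TTE is
$$\Gamma=\frac m{n\beta^2}\sum_bv_b(1)\ge\frac{4^{-\beta}}{6\beta^2}.$$
Lemma 1 and (7) complete the proof. ∎

### Theorem 3(c): Lower Bound

We need a family of interactions that no small treated set can concentrate. For a multiset $\mathcal E$ of subsets of $[n]$, let $\deg_Z(j)$ count the members of $\mathcal E$ that contain $j$ and lie inside $Z$.

**Lemma 2.** *Let $\beta\ge2$ and $1/n\le p\le1/2$, and let $\Delta$ be an integer with $1\le\Delta\le p^{2-2\beta}$. There is a multiset $\mathcal E$ of nonempty sets of size at most $\beta$ such that:*

1. *$\Delta n/2\le|\mathcal E|\le\Delta n$.*
2. *Every individual lies in at most $\Delta':=5\beta^2\Delta$ of the sets.*
3. *$\sum_{j\in Z}\deg_Z(j)^2\le80\beta^4\Delta pn$ whenever $|Z|\le pn$.*

*Proof.* Draw $\Delta n$ independent uniform tuples from $[n]^\beta$, and identify each with its set of entries. A given tuple meets at most $\beta^2\Delta$ others in expectation. Delete every tuple that meets more than $4\beta^2\Delta$ others, and let $\mathcal E$ consist of the survivors. Property 2 holds. By Markov's inequality, each tuple is deleted with probability at most $1/4$. A second application shows that property 1 holds with probability at least $1/2$.

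By monotonicity, it suffices to prove property 3 for $|Z|=b:=\lfloor pn\rfloor$. Put $u=b/n$, so that $\Delta u^{\beta-1}\le\sqrt\Delta$. For $J\subseteq Z$, let $N(J,Z)$ count the original tuples that lie inside $Z$ and meet $J$. This count is binomial with mean at most $\mu=\beta\Delta|J|u^{\beta-1}$, so $\Pr(N(J,Z)\ge t)\le(e\mu/t)^t$. Define
$$s_1=e^2\beta^2\sqrt\Delta,\quad r_1=b\log(e^4/u),\qquad s_2=e^2\beta^2\Delta\sqrt u,\quad r_2=4b,$$
and let $t_i=\max\{s_i|J|/\beta,\ r_i\}$. Then $e\mu/t_1\le1/e$ and $e\mu/t_2\le\sqrt u/e$. For both $i=1$ and $i=2$, it follows that
$$\Pr\big(N(J,Z)\ge t_i\big)\le(u/e^4)^b.$$
There are at most $(2e/u)^b$ pairs $(J,Z)$. The probability that any of these events occurs is therefore at most $2(2/e^3)^b<1/2$. Fix a realization in which none occurs and property 1 holds.

Let $J_i=\{j\in Z:\deg_Z(j)\ge s_i\}$. Then
$$s_i|J_i|\le\sum_{j\in J_i}\deg_Z(j)\le\beta N(J_i,Z).$$
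Since $N(J_i,Z)<t_i$, this forces $N(J_i,Z)<r_i$. Bounding separately the individuals outside $J_1$, those in $J_1\setminus J_2$, and those in $J_2$ gives
$$\sum_{j\in Z}\deg_Z(j)^2\le bs_1^2+s_2\beta r_1+\Delta'\beta r_2=b\Delta\Big(e^4\beta^4+e^2\beta^3\sqrt u\log\frac{e^4}u+20\beta^3\Big).$$
Since $\sqrt u\log(e^4/u)\le4$ and $\beta\ge2$, the right side is at most $80\beta^4\Delta b$. ∎

*Proof of (c).* The rate to be proved equals $\min\{1,\Lambda/(np)\}$, where $\Lambda=\min\{1+D,p^{2-2\beta}\}$. Let
$$\Delta=\big\lfloor\min\{D/\beta^2,\ p^{2-2\beta}\}\big\rfloor.$$
If $\Delta<400\beta^4$, then $\Lambda$ is bounded in terms of $\beta$, and (8) suffices. We may therefore assume $\Delta\ge400\beta^4$, in which case $\Delta\ge\Lambda/(4\beta^2)$.

Take $\mathcal E$ from Lemma 2, and let $H$ join individuals who share a member of $\mathcal E$. Its average degree is at most $\beta^2\Delta\le D$. Let $\nu(Z)$ count the members of $\mathcal E$ inside $Z$, and set
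$$f(Z)=\sum_{j\in Z}a_j+\frac{\theta\,\nu(Z)}{\Delta'}.$$
This model has order $\beta$ and satisfies both assumptions.

List the individuals in order of treatment, breaking ties by index, and list the untreated individuals last. For the $t$th treated individual, let $\Delta'x_t$ be the increase in $\nu$ when that individual joins those listed earlier. For untreated individuals, let $x_t=0$. The observed totals are partial sums of $y_t=a_t+\theta x_t$. Hence each $x_t$ is determined by the earlier $y$'s, even for an adaptive experiment.

If the $t$th individual is $j\in Z_T$, then $x_t\le\deg_{Z_T}(j)/\Delta'$. Lemma 2 gives
$$\sum_tx_t^2\le Q:=4pn/\Delta.$$
By the Cauchy–Schwarz inequality, $\sum_tx_t\le\sqrt{pnQ}\le n/\sqrt\Delta\le n/(20\beta^2)$. Finally,
$$\mathrm{TTE}=\frac1n\sum_ty_t+\theta\,\Gamma,\qquad\Gamma=\frac1n\Big(\frac{|\mathcal E|}{\Delta'}-\sum_tx_t\Big)\ge\frac1{10\beta^2}-\frac1{20\beta^2}=\frac1{20\beta^2}.$$
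Lemma 1 bounds the risk below by
$$\frac1{16000\,\beta^4\,(1+4pn/\Delta)}.$$
This is at least $c_\beta\min\{1,\Lambda/(np)\}$ for a constant $c_\beta>0$ depending only on $\beta$. ∎
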